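\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\Rfs}{R_T^{\mathrm{fs}}}

\title{A Short Proof of the Minimax Pareto Regret\\ for Adversarial Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial multi-objective bandit, each of $K$ arms pays a vector, and Pareto regret is the largest margin by which one arm beats the learner in all coordinates at once. Let $L_0$ be the least cumulative loss of any arm in any coordinate over $T$ rounds, and let $U_0=T-L_0$. Guan and Xu showed that, with at least four arms and two coordinates, the minimax Pareto regret has order $\min\{U_0,\sqrt{KU_0}\}$, and that a learner can reach this order on any fixed coordinate without knowing $L_0$. We give a short proof of the whole statement from first principles. For the lower bound, all arms share one bounded noise sequence, so the hidden arm's advantage is an exact function of pull counts. For the upper bound, we use an implicitly normalized policy whose normalizing constant also serves as its reward scale. It has no tuning parameter and no restarts, and its analysis consists of one potential and one exponential moment. The lower constant improves from $2^{-27}$ to $2^{-14}$ and the upper constant from $100$ to $7$.
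\end{abstract}

\section{Introduction}

A bandit learner repeatedly picks an arm and sees only the reward of that arm \citep{auer2002}. When several objectives matter, the reward is a vector and arms are compared by Pareto dominance \citep{drugan2013}. For adversarial rewards, \citet{xu2023} introduced a Pareto regret and bounded it through the ordinary regret on a single coordinate.

\citet{guan2026} determined how this regret depends on the loss $L_0$ of the easiest coordinate. The minimax order is $\min\{U_0,\sqrt{KU_0}\}$ with $U_0=T-L_0$, whether or not the learner is told $L_0$. Theirs is the only proof we know, and both halves take some work. The lower bound passes from a relative-entropy estimate to a constant-probability estimate by a martingale second-moment argument, and it treats short horizons and small $U_0$ with separate instances. The upper bound imports two theorems on Poly-INF from \citet{audibert2010}. For unknown $L_0$, it also restarts that policy on a doubling schedule, reopens its analysis, and evaluates the constants there numerically. We therefore ask:
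\begin{center}
\emph{Can the instance and the policy be chosen so that\\ both bounds follow by direct calculation?}
\end{center}

They can, and our contribution is one such choice for each bound. In the instance, we keep Guan and Xu's device of two groups of arms that conceal the zero-loss coordinate. We replace their independent Bernoulli rewards by a common noise with a smooth density on $[0,1]$. Regret is then controlled by pull counts on every path, and the only statistical tool needed is the Cauchy--Schwarz inequality. One construction covers all parameters.

In the policy, a single number normalizes the probabilities, sets the learning rate, and sets the exploration rate. We choose the importance weights so that a barrier potential never grows by more than the reward just collected. This leaves no second-order remainder to estimate and no epochs to combine.

The outcome is Theorem~\ref{thm:minimax}. Its proof uses no result from the bandit literature. Appendix~\ref{app:related} records the earlier ideas on which it draws.

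\section{Problem Formulation}

\subsection{Setting and notation}

We use the model of \citet{guan2026}. A reward sequence $r$ assigns a vector $r^{i,t}\in[0,1]^D$ to each arm $i\in[K]$ and round $t\in[T]$, and it is fixed before play. At round $t$ the learner picks an arm $a_t$ and sees $r^{a_t,t}$. A policy gives $a_t$ as a measurable function of the earlier observations and a random seed. The totals of arm $i$ and of the learner are
\[
 G_i:=\sum_{t=1}^T r^{i,t},\qquad A_T:=\sum_{t=1}^T r^{a_t,t}.
\]
We write $\one$ for an all-ones vector and $\one\{\cdot\}$ for an indicator.

\subsection{Regret}

The regret on coordinate $d$ and the Pareto regret are
\begin{equation}\label{eq:regret}
 R_T^d:=\max_iG_{i,d}-A_{T,d},\qquad
 \Rfs:=\pos{\max_i\min_d\,(G_{i,d}-A_{T,d})}.
\end{equation}
Equivalently, $\Rfs$ is the infimum of the $\epsilon\ge0$ for which no $G_i$ Pareto dominates $A_T+\epsilon\one$. Indeed, when $\epsilon$ is below the max--min in \eqref{eq:regret}, some arm is strictly ahead in every coordinate. When $\epsilon$ is above it, each arm is strictly behind in some coordinate. Keeping only the nondominated $G_i$ changes nothing, because every $G_i$ lies weakly below one of them.

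\subsection{Mathematical form of the main question}

Put $U_d:=\max_iG_{i,d}$ and $L^\star(r):=T-\max_dU_d$. For $L_0\in[0,T]$, we seek the order of
\[
 \mathcal V_{K,D,T}(L_0):=\inf_{\mathcal A}\ \sup_{r:\,L^\star(r)=L_0}\E_{\mathcal A}[\Rfs],
\]
where the policy $\mathcal A$ may depend on $K,D,T$ and $L_0$. We also seek one policy that has this order for all $L_0$ while reading only one coordinate. Throughout, $U_0:=T-L_0$.

\section{Lower Bound Analyses}\label{sec:lower}

We start with $L_0=0$ and obtain the other values by rescaling. Let $K\ge4$ and $T\ge2$. It suffices to take $D=2$, since extra copies of coordinate~1 alter neither $\Rfs$, nor $L^\star$, nor what the learner knows. Set
\[
 n:=\lceil T/2\rceil,\quad \ell:=T-n,\quad
 \alpha:=\frac1{66}\min\{1,\sqrt{K/n}\},\quad
 h:=\frac{\alpha n}8,\quad s:=\lfloor 3n/K\rfloor .
\]
Divide the arms into groups $S_1$ and $S_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Before play, draw $X_{\ell+1},\dots,X_T$ independently from the density
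\[
 f(x):=30x^2(1-x)^2\,\one\{0\le x\le1\}.
\]
An instance is specified by a case $j\in\{1,2\}$ and a hidden arm $I\in S_j$. With $Z_{i,t}:=\frac12(X_t+\alpha\one\{i=I\})$, the rewards are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & First $\ell$ rounds & Last $n$ rounds, $j=1$ & Last $n$ rounds, $j=2$\\
\midrule
$i\in S_1$ & $(1,\ 1-h/\ell)$ & $(1,\ Z_{i,t})$ & $(Z_{i,t},\ 1)$\\
$i\in S_2$ & $(1-h/\ell,\ 1)$ & $(1,\ Z_{i,t})$ & $(Z_{i,t},\ 1)$\\
\bottomrule
\end{tabular}
\end{center}
All entries lie in $[0,1]$ because $\ell\ge n/2\ge h$. Arm $I$ always earns $1$ in coordinate $j$, so $L^\star=0$ for every value of the noise.

Let $Q_j$ be the fraction of the first $\ell$ rounds that the learner spends outside $S_j$. Let $N_i$ count its pulls of arm $i$ in the last $n$ rounds. The lead of arm $I$ over the learner is exactly
\[
 hQ_j\ \text{ in coordinate }j,\qquad
 hQ_j-h+\frac\alpha2(n-N_I)\ \text{ in the other coordinate}.
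\]
If $N_I\le s$, then $K\ge4$ gives $\frac\alpha2(n-N_I)\ge\alpha n/8=h$. Hence, on every path,
\begin{equation}\label{eq:counts}
 \Rfs\ge h\,Q_j\one\{N_I\le s\}.
\end{equation}
Without the shift $\alpha$, a counting argument finds $j$ and $I$ for which the right side has mean at least $h/6$. The next lemma shows that $s$ samples of arm $I$ are too few for the shift to change this mean by much.

\begin{lemma}[Small shifts]\label{lem:shift}
Let $Y=(Y_1,\dots,Y_s)$ have independent entries with density $f$. For every measurable $\psi:\mathbb R^s\to[0,1]$ and every $\alpha\ge0$,
\[
 \bigl|\E[\psi(Y+\alpha\one)]-\E[\psi(Y)]\bigr|\le\alpha\sqrt{10s}.
\]
\end{lemma}

\begin{theorem}[Zero-loss lower bound]\label{thm:zero}
If $K\ge4$, $T\ge2$, $D\ge2$ and $n=\lceil T/2\rceil$, then
$\mathcal V_{K,D,T}(0)\ge\min\{n,\sqrt{Kn}\}/6336$.
\end{theorem}

Shortening the instance and scaling its rewards gives the general case.

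\begin{theorem}[Lower bound for every $L_0$]\label{thm:lower}
If $K\ge4$, $T\ge2$, $D\ge2$ and $L_0\in[0,T]$, then
$\mathcal V_{K,D,T}(L_0)\ge2^{-14}\min\{U_0,\sqrt{KU_0}\}$.
\end{theorem}

\paragraph{Relation to existing lower bounds.}
The two groups and the uninformative first block come from \citet{guan2026}. Comparing a hidden good arm with a null instance is the method of \citet{auer2002}. Noise shared by all arms was used by \citet{gerchinovitz2016}, who take clipped Gaussians and must then control the effect of clipping. A bounded density avoids that step and makes \eqref{eq:counts} hold on every path, however short the horizon.

\section{Algorithm and Upper Bound Analyses}\label{sec:upper}

As in \citet{xu2023} and \citet{guan2026}, we pass to a scalar problem. Replacing the minimum in \eqref{eq:regret} by any one coordinate $d$ shows that, when $L^\star=L_0$,
\begin{equation}\label{eq:reduction}
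 \Rfs\le\pos{R_T^d}\le U_d\le U_0 .
\end{equation}
Fix $d$ before play and write $g_{i,t}:=r_d^{i,t}$. We must bound the expected \emph{positive part} of $R_T^d$ by a multiple of $\sqrt{KU_d}$.

\subsection{One policy for known and unknown \texorpdfstring{$L_0$}{L0}}

The policy stores a vector $V\in[0,\infty)^K$ of estimated total rewards. For $z>\max_iV_i$, put $y_i:=z-V_i$ and define
\begin{equation}\label{eq:weights}
 u_i(V,z):=\frac{z+y_i}{y_i^2}=\frac{V_i}{y_i^2}+\frac2{y_i},
 \qquad
 p_i(V,z):=u_i(V,z)+\frac1{\sqrt{Kz}} .
\end{equation}
The second form of $u_i$ shows that $p_i$ is increasing in $V_i$. It also shows that $\sum_ip_i$ decreases continuously and strictly from $\infty$ to $0$ as $z$ runs over $(\max_iV_i,\infty)$. So exactly one $z$ in this interval has $\sum_ip_i(V,z)=1$. We call it the \emph{level} $z(V)$. For $V=0$ the equation is $2K/z+\sqrt{K/z}=1$, so $z(0)=4K$.

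\begin{algorithm}[ht]
\caption{Self-scaled implicitly normalized forecaster}\label{alg:main}
\begin{algorithmic}[1]
\Require Number of arms $K$, a coordinate $d$
\State $V\gets0$.
\For{$t=1,2,\dots$}
 \State Set $z\gets z(V)$, draw $a_t\sim p(V,z)$, and observe $g_{a_t,t}$.
 \State $V_{a_t}\gets V_{a_t}+g_{a_t,t}/u_{a_t}(V,z)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each term of $p_i=z/y_i^2+1/y_i+1/\sqrt{Kz}$ has one purpose. The first is the inverse-square weight of Poly-INF, with the level in place of a supplied reward scale. The second shortens the update just enough to keep $V_i$ below the level and to charge its whole effect to the collected reward. The third is exploration that is left out of the importance weight, which makes the estimates optimistic.

\subsection{Regret guarantee}

Let $z_t$ be the level after $t$ rounds. The analysis compares the final level first with the learner and then with the best arm.

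\begin{lemma}[The learner keeps up with the level]\label{lem:potential}
On every path, $z_0\le z_1\le\dots\le z_T$ and
$A_{T,d}\ge z_T-6\sqrt{Kz_T}$.
\end{lemma}

\begin{lemma}[The level keeps up with the best arm]\label{lem:moment}
If $U_d>0$ and $\theta:=1/\sqrt{KU_d}$, then
$\E\bigl[e^{\theta(U_d-z_T)}\one\{z_T\le U_d\}\bigr]\le1$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $K,T,D\ge1$, every reward sequence, and every $x\ge0$, Algorithm~\ref{alg:main} satisfies
\[
 \Prob\bigl\{R_T^d>(6+x)\sqrt{KU_d}\bigr\}\le e^{-x},
 \qquad
 \E\pos{R_T^d}\le7\sqrt{KU_d}.
\]
\end{theorem}

The two bounds together recover the main theorem of \citet{guan2026}, including adaptation to unknown $L_0$. Their assumption $T\ge6$ is relaxed to $T\ge2$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $K\ge4$, $T\ge2$, $D\ge2$, $L_0\in[0,T]$ and $U_0=T-L_0$. Then
\[
 2^{-14}\min\{U_0,\sqrt{KU_0}\}\ \le\ \mathcal V_{K,D,T}(L_0)\ \le\ 7\min\{U_0,\sqrt{KU_0}\}.
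\]
The lower bound applies to policies that know $L_0$. Algorithm~\ref{alg:main}, run on any fixed coordinate, achieves the upper bound knowing neither $L_0$ nor $T$.
\end{theorem}

\begin{remark}[Two arms]
Guan and Xu leave the lower bound open for $K\in\{2,3\}$. It is false for $K=2$, because $\mathcal V_{2,D,T}(0)\le1$. Play arm~1 through the first round $\tau$ by which it has shown a positive loss in every coordinate, and play arm~2 afterwards. If there is no such round, the learner has zero loss in some coordinate and $\Rfs=0$. Otherwise arm~2 has a zero-loss coordinate, and there the learner earns at least as much as arm~1. Moreover, in some coordinate arm~1 had no loss before round $\tau$, and there the learner trails arm~2 by at most $1$.
\end{remark}

\section{Conclusions and Future Work}

The minimax Pareto regret follows from three short calculations: a bound on shifts of a smooth density, a pathwise potential inequality, and an exponential moment. Theorem~\ref{thm:upper} concerns scalar bandits and may be useful in other problems where the best arm earns little. We have not revisited the supplementary results of \citet{guan2026} on loss profiles, full information, and the guarantees of other scalar algorithms. The case $K=3$ and the sharp constants are not settled here.

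\begingroup\small
\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2010)]{audibert2010}
J.-Y. Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research}, 11:2785--2836, 2010.

\bibitem[Auer et~al.(2002a)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Auer et~al.(2002b)]{auer2002self}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile. Adaptive and self-confident on-line learning algorithms. \emph{Journal of Computer and System Sciences}, 64(1):48--75, 2002.

\bibitem[Batson et~al.(2012)]{batson2012}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[Drugan and Now\'e(2013)]{drugan2013}
M.~M. Drugan and A.~Now\'e. Designing multi-objective multi-armed bandits algorithms: a study. In \emph{IJCNN}, 2013.

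\bibitem[Gerchinovitz and Lattimore(2016)]{gerchinovitz2016}
S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016. arXiv:1605.07416.

\bibitem[Guan and Xu(2026)]{guan2026}
C.~Guan and M.~Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.

\bibitem[Koc\'ak et~al.(2014)]{kocak2014}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Neu(2015)]{neu2015}
G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[Xu and Klabjan(2023)]{xu2023}
M.~Xu and D.~Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In \emph{ICML}, 2023.

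\bibitem[Zhang(2026)]{zhang2026}
M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\bibitem[Zierahn et~al.(2026)]{zierahn2026}
L.~Zierahn, W.~M. Koolen, S.~Agrawal, C.~Katsimerou, and D.~van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

\end{thebibliography}
\endgroup

\appendix
\section{Technical appendices}

Appendix~\ref{app:related} credits the remaining ingredients. Appendices~\ref{app:lower}--\ref{app:minimax} contain all proofs, in the order of the statements.

\subsection{Related work}\label{app:related}

\paragraph{Upper bounds.}
The closest policy is Poly-INF \citep{audibert2010}, which already combines implicit normalization, inverse-square weights, uniform exploration and optimistic estimates. Given a bound $B\ge81K$ on the best total reward, it has regret $O(\sqrt{KB})$. Tuning by the estimated best reward appears, with restarts, in EXP3.1 \citep{auer2002}, and tuning continuously from observed totals goes back to \citet{auer2002self}. Our estimator is the counterpart for rewards of implicit exploration \citep{kocak2014,neu2015}, and the one-step calculation in Lemma~\ref{lem:moment} parallels Neu's. From \citet{guan2026} we take the idea of a single supermartingale whose deterministic parameter stays valid until the scale passes the best arm's reward. Updating first and then moving a barrier, as in Lemma~\ref{lem:potential}, follows the pattern of \citet{batson2012}.

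Recently, \citet{zhang2026} designed a sampling rule and an estimator together so that the stability cost is charged to the learner's loss. The offset used there is a multiple of the square root of the Tsallis weight, as is our term $1/y_i$. That work bounds signed expected regret by the best arm's loss, whereas \eqref{eq:reduction} calls for a bound on the positive part by the best arm's reward.

\paragraph{Lower bounds.}
Lemma~\ref{lem:shift} is the classical score calculation behind the Cram\'er--Rao inequality. A compactly supported density with finite Fisher information also appears in the best-arm identification lower bounds of \citet{zierahn2026}. Serving the pulls of an arm from its own list of samples is standard \citep{lattimore2020}.

\subsection{Lower-bound analysis}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The case $s=0$ is trivial. The density $f$ is $C^1$ on $\mathbb R$, has compact support, and has $f'=0$ wherever $f=0$. Also
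\[
 \int_0^1f'=0,\qquad \int_0^1\frac{(f')^2}{f}=120\int_0^1(1-2x)^2\,dx=40 .
\]
So $\xi:=\sum_{k=1}^sf'(Y_k)/f(Y_k)$ has mean $0$ and variance $40s$. Differentiating $\E[\psi(Y+\beta\one)]=\int\psi(x)\prod_kf(x_k-\beta)\,dx$ under the integral sign gives
\[
 \frac{d}{d\beta}\E[\psi(Y+\beta\one)]
 =-\E[\psi(Y+\beta\one)\,\xi]
 =-\E\bigl[(\psi(Y+\beta\one)-\tfrac12)\,\xi\bigr].
\]
By Cauchy--Schwarz, this is at most $\frac12\sqrt{40s}=\sqrt{10s}$ in absolute value. Integrate over $\beta\in[0,\alpha]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Fix a policy. The first block is the same in all instances and $Q_1+Q_2=1$, so we can fix $j$ with $\E[Q_j]\ge1/2$. For $I\in S_j$, let $\E_I$ denote expectation in instance $(j,I)$. Let $\E_0$ refer to case $j$ with every $Z_{i,t}$ replaced by $X_t/2$. This null instance does not depend on $I$.

\emph{Choosing the hidden arm.}
An arm with $N_i>s$ has $N_i>3n/K$, and $\sum_iN_i=n$. There are thus fewer than $K/3$ such arms, hence at most $(K-1)/3\le\frac23|S_j|$. So on every path at least a third of the arms of $S_j$ have $N_i\le s$. Averaging over $S_j$ yields an arm $I\in S_j$ with
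\[
 \E_0\bigl[Q_j\one\{N_I\le s\}\bigr]\ge\frac13\cdot\frac12=\frac16 .
\]

\emph{Restoring the shift.}
Take further independent samples $Y_1,\dots,Y_n$ from $f$. In the second block, answer the $k$th pull of $I$ with $(Y_k+\beta)/2$ in the noisy coordinate, and answer a pull of any other arm at round $t$ with $X_t/2$. Here, as in the original instances, each round reads one sample from $f$ that is independent of the past and of the current action. The actions therefore have the law of the null instance when $\beta=0$ and that of instance $(j,I)$ when $\beta=\alpha$.

The learner decides on an $(s+1)$st pull of $I$ before it sees the answer to that pull. So, given the seed and all the $X_t$, the variable $Q_j\one\{N_I\le s\}$ is a $[0,1]$-valued function of $(Y_1+\beta,\dots,Y_s+\beta)$, and the function does not depend on $\beta$. Apply Lemma~\ref{lem:shift} conditionally. Since $\alpha\sqrt{10s}\le\sqrt{30}/66<1/12$, inequality \eqref{eq:counts} gives
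\[
 \E_I[\Rfs]\ge h\Bigl(\frac16-\frac1{12}\Bigr)=\frac{\alpha n}{96}=\frac{\min\{n,\sqrt{Kn}\}}{6336}.
\]
Some realization of the noise in instance $(j,I)$ has at least this expected regret. It is a fixed reward sequence with $L^\star=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $U_0>0$. Put $m:=\max\{2,\lceil U_0\rceil\}\le T$, $c:=U_0/m\le1$ and $n:=\lceil m/2\rceil$. Given a zero-loss sequence of length $m$, multiply it by $c$ and append $T-m$ rounds of zero rewards. The largest total becomes $cm=U_0$, so $L^\star=L_0$, and Pareto regret is multiplied by $c$. An $m$-round policy can simulate any $T$-round policy on the new sequence by scaling its observations. Theorem~\ref{thm:zero} therefore gives
\[
 \mathcal V_{K,D,T}(L_0)\ge c\,\mathcal V_{K,D,m}(0)\ge\frac{cn}{6336}\min\{1,\sqrt{K/n}\}.
\]
Here $cn\ge U_0/2$. If $U_0\le2$ then $n=1$, and otherwise $n\le m-1<U_0$. In both cases the last minimum is at least $\min\{1,\sqrt{K/U_0}\}$. Finally, $2\cdot6336<2^{14}$.
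\end{proof}

\subsection{Upper-bound analysis}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
For $z>\max_iV_i$, define
\[
 W(V,z):=\sum_i\frac{V_i}{z-V_i}=\sum_i\frac z{z-V_i}-K\ \ge0 .
\]
Consider a round in which arm $a$ pays $g$ and the state moves from $(V,z)$ to $(V',z')$.

\emph{Updating the estimate.}
Write $y=z-V_a$. The entry $V_a$ grows by $v=gy^2/(z+y)$. Since $g\le1$, we have $y-v\ge yz/(z+y)>0$, and so
\begin{equation}\label{eq:update}
 W(V',z)-W(V,z)=\frac{zv}{y(y-v)}\le\frac{v(z+y)}{y^2}=g .
\end{equation}
Moreover $z>\max_iV_i'$ and $\sum_ip_i(V',z)\ge\sum_ip_i(V,z)=1$. Hence $z'\ge z$.

\emph{Raising the level.}
Write $y_i'=z'-V_i'$. We have $\sum_iz'/(y_i')^2\le\sum_ip_i(V',z')=1$, so Cauchy--Schwarz gives $\sum_i1/y_i'\le\sqrt{K/z'}$. By the second form of $u_i$ in \eqref{eq:weights},
\[
 \sum_i\frac{V_i'}{(y_i')^2}=1-\sum_i\frac2{y_i'}-\sqrt{K/z'}\ge1-3\sqrt{K/z'} .
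\]
Using $0<z-V_i'\le y_i'$ and then $(z'-z)/\sqrt{z'}\le2(\sqrt{z'}-\sqrt z)$, we obtain
\begin{align}
 W(V',z)-W(V',z')
 &=(z'-z)\sum_i\frac{V_i'}{(z-V_i')\,y_i'}
 \ge(z'-z)\bigl(1-3\sqrt{K/z'}\bigr)\notag\\
 &\ge\bigl(z'-6\sqrt{Kz'}\bigr)-\bigl(z-6\sqrt{Kz}\bigr).\label{eq:level}
\end{align}

By \eqref{eq:update} and \eqref{eq:level}, the potential $z-6\sqrt{Kz}+W(V,z)$ grows by at most $g$ in this round. It starts at $4K-12K<0$, so it ends below $A_{T,d}$. Dropping $W\ge0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The rewards are fixed in advance, so we can fix an arm $k$ with $\sum_tg_{k,t}=U_d$. Let $V_{k,t}$ be its estimate after $t$ rounds, and set
\[
 M_t:=\exp\Bigl(\theta\sum_{\tau\le t}g_{k,\tau}-\theta V_{k,t}\Bigr)\one\{z_t\le U_d\}.
\]
Condition on the first $t-1$ rounds. If $z_{t-1}>U_d$, then $M_t=M_{t-1}=0$, as the level never decreases. Otherwise, let $g=g_{k,t}$, and let $u$ and $p$ be the values of $u_k$ and $p_k$ in round $t$. Then $p=u+1/\sqrt{Kz_{t-1}}\ge u+\theta g$. The estimate grows by $g/u$ with probability $p$ and is otherwise unchanged. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, the conditional mean of $e^{-\theta(V_{k,t}-V_{k,t-1})}$ is
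\[
 1-p\bigl(1-e^{-\theta g/u}\bigr)\le1-\frac{p\,\theta g}{u+\theta g}\le1-\theta g\le e^{-\theta g}.
\]
Thus $\E[M_t]\le\E[M_{t-1}]$ for each $t$, and $\E[M_T]\le M_0\le1$. The claim follows because $V_{k,T}<z_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $U_d=0$, then $R_T^d=0$. Otherwise let $w:=\min\{z_T,U_d\}$. The function $z\mapsto[z-6\sqrt{Kz}]_+=\sqrt z\,[\sqrt z-6\sqrt K]_+$ is nondecreasing and $A_{T,d}\ge0$. Lemma~\ref{lem:potential} therefore gives $A_{T,d}\ge w-6\sqrt{Kw}$, so
\[
 R_T^d\le6\sqrt{KU_d}+\pos{U_d-z_T}.
\]
By Lemma~\ref{lem:moment} and Markov's inequality, the last term exceeds $x\sqrt{KU_d}$ with probability at most $e^{-x}$. This is the tail bound. Integrating over $x\ge0$ shows that the same term has mean at most $\sqrt{KU_d}$, which gives the bound in expectation.
\end{proof}

\subsection{Proof of the minimax theorem}\label{app:minimax}

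\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The lower bound is Theorem~\ref{thm:lower}. On any sequence with $L^\star=L_0$, inequality \eqref{eq:reduction} and Theorem~\ref{thm:upper} show that Algorithm~\ref{alg:main} has
\[
 \E[\Rfs]\le\min\{U_d,\,7\sqrt{KU_d}\}\le7\min\{U_0,\sqrt{KU_0}\}.
\]
Its only inputs are $K$ and the arbitrary coordinate $d$.
\end{proof}

\end{document}
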